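# On the convergence of the Block-Coordinate Incremental Gradient method: a proof from one inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Palagi and Seccia for the block-coordinate incremental gradient method. It rests on one descent inequality, valid over any run of consecutive iterations with small total stepsize. Runs of one iteration show that the objective values have a limit. If the limit is finite, runs of nearly fixed total stepsize show that the gradients vanish. No theorem on gradient methods with errors is used, and the stepsizes need only be cube-summable instead of square-summable. The same inequality gives the result for stepsizes bounded away from zero.

**Keywords** Incremental gradient · Block-coordinate decomposition · Nonconvex optimization

## 1 Introduction

This paper concerns the block-coordinate incremental gradient method (BIG) for the problem

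$$
\underset{\mathbf w\in\mathbf R^n}{\text{minimize}}\quad f(\mathbf w)=\sum_{h=1}^H f_h(\mathbf w), \tag{1}
$$

where each $f_h$ is continuously differentiable. An update of BIG reads one term $f_h$ and changes one block of variables, so it stays cheap when $H$ and $n$ are large.

The main theorem of Palagi and Seccia (2021, Proposition 4) states that, with a diminishing stepsize, either the objective values tend to $-\infty$, or they converge and the gradients tend to zero. It requires no convexity, no lower bound on $f$, and no boundedness of the iterates or gradients. Its proof estimates the inner iterates recursively and then invokes a theorem of Bertsekas and Tsitsiklis (2000), which contains the asymptotic part of the argument.

Here we prove the whole statement directly. When evaluated at a common point, the directions of an outer iteration add up to the full gradient. As a result, several outer iterations can be estimated with no more work than one, and only their total stepsize matters. This single estimate replaces both the recursive error analysis and the cited theorem.

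Section 2 reviews the earlier arguments and identifies the ideas we borrow. Section 3 describes BIG and contains all the proofs. Section 4 compares the proof with the earlier ones, and Sect. 5 concludes.

**Notation.** Vectors are in boldface and $\|\cdot\|$ is the Euclidean norm. We fix a partition $\{\ell_1,\dots,\ell_L\}$ of $\{1,\dots,n\}$. The vector $[\mathbf w]_{\ell_j}\in\mathbf R^n$ agrees with $\mathbf w$ on $\ell_j$ and is zero elsewhere. Thus $\|[\mathbf w]_{\ell_j}\|\le\|\mathbf w\|$ and $\sum_{j=1}^L[\mathbf w]_{\ell_j}=\mathbf w$. The superscripts in $\mathbf w^k$ and $\alpha^k$ are iteration indices.

## 2 Background on convergence proofs for incremental methods

The hypotheses of Palagi and Seccia (2021) are that, for some constants $M,a,b$ and every $h$,

$$
\|\nabla f_h(\mathbf z)-\nabla f_h(\mathbf w)\|\le M\|\mathbf z-\mathbf w\|\qquad\forall\,\mathbf z,\mathbf w\in\mathbf R^n, \tag{2}
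$$

$$
\|\nabla f_h(\mathbf w)\|\le a+b\|\nabla f(\mathbf w)\|\qquad\forall\,\mathbf w\in\mathbf R^n. \tag{3}
$$

We take $M,a>0$ and $b\ge0$. Written out in full, including the part due to Bertsekas and Tsitsiklis (2000), their proof has four stages.

1. A recursion over the inner iterates shows that an outer iteration is a gradient step whose direction has error $O(\alpha^k(1+\|\nabla f(\mathbf w^k)\|))$.
2. A one-step descent estimate shows that $f(\mathbf w^k)$ has a limit, possibly $-\infty$.
3. If the limit is finite, summation gives $\sum_k\alpha^k\|\nabla f(\mathbf w^k)\|^2<\infty$, hence $\liminf_k\|\nabla f(\mathbf w^k)\|=0$.
4. An argument by contradiction shows that the gradient norm cannot cross between two positive levels infinitely often.

Later work streamlines the last stage or packages it as a separate result; see Xu and Yin (2015, Lemma 5), Orabona (2020) and Li and Milzarek (2022, Theorem 2.1). Li et al. (2023, Proposition 3.3) follow a similar route for random reshuffling with terms bounded from below, and show that cube-summable stepsizes suffice in that setting.

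A second tradition groups iterations into windows of prescribed total stepsize. It comes from stochastic approximation (Ljung 1977), and Tadić (2015) uses such windows, starting at arbitrary indices, to study stochastic gradient search. Closest to the present argument are Tadić's work and that of Qiu et al. (2024, Theorem 4.1), who derive gradient convergence for a stochastic momentum method from a descent inequality over windows. Koloskova et al. (2024) group the steps of incremental methods to obtain complexity bounds with a constant stepsize.

We borrow the idea of windows from this tradition. Two further devices come from the one-epoch analysis of random reshuffling: bounding a displacement in terms of itself, and expanding an inner product into squares (Mishchenko et al. 2020; Li et al. 2023, Lemma 3.1). Our final limit argument is a discrete form of the classical proof that a function with a finite limit at infinity and a Lipschitz derivative has derivative tending to zero, a case of Barbălat's lemma. None of these results is assumed below.

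## 3 The block-coordinate incremental gradient method

An outer iteration of BIG visits each pair of a term and a block once, always with the same stepsize.

> **Algorithm 1** (BIG; Palagi and Seccia 2021)
>
> Given $\mathbf w^0\in\mathbf R^n$ and stepsizes $\alpha^k>0$, for $k=0,1,\dots$:
>
> 1. Set $\mathbf y^k_{1,0}=\mathbf w^k$.
> 2. For $h=1,\dots,H$, compute
> $$\mathbf y^k_{h,j}=\mathbf y^k_{h,j-1}-\alpha^k[\nabla f_h(\mathbf y^k_{h,j-1})]_{\ell_j},\qquad j=1,\dots,L,$$
> and, if $h<H$, set $\mathbf y^k_{h+1,0}=\mathbf y^k_{h,L}$.
> 3. Set $\mathbf w^{k+1}=\mathbf y^k_{H,L}$.

Let $N=HL$ be the number of updates in an outer iteration, and put

$$
K=4MN^2,\qquad C=Ka,\qquad T=\frac1{K(1+b)}.
$$

**Proposition 1** (Descent over a window) *Let $\{\mathbf w^k\}$ be generated by Algorithm 1, and let $m>k$ satisfy $\tau:=\sum_{i=k}^{m-1}\alpha^i\le T$. Assume (2), and assume that (3) holds at the point $\mathbf w^k$. Then*

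$$
f(\mathbf w^k)-f(\mathbf w^m)\ \ge\ \frac\tau4\left(\|\nabla f(\mathbf w^k)\|^2-C^2\tau^2\right). \tag{4}
$$

**Proof** Write $\mathbf g=\nabla f(\mathbf w^k)$. Let $r$ be the largest distance from $\mathbf w^k$ to the finitely many points $\mathbf y^i_{h,j}$ with $k\le i<m$, which include $\mathbf w^m$. Put $\rho=NMr$.

By (2), each direction $[\nabla f_h(\mathbf y^i_{h,j-1})]_{\ell_j}$ used in the window is within $Mr$ of $[\nabla f_h(\mathbf w^k)]_{\ell_j}$. The $N$ vectors $[\nabla f_h(\mathbf w^k)]_{\ell_j}$ add up to $\mathbf g$, and each has norm at most $a+b\|\mathbf g\|$. The stepsizes of all the updates in the window add up to $N\tau$. Summing the lengths of the updates, and then the updates themselves, we obtain

$$
r\le N\tau\,(a+b\|\mathbf g\|+Mr), \tag{5}
$$

$$
\mathbf w^k-\mathbf w^m=\tau(\mathbf g+\mathbf u)\quad\text{with }\|\mathbf u\|\le\rho. \tag{6}
$$

Multiply (5) by $4NM$. Since $K\tau(1+b)\le1$ and $Mr\le\rho$, this gives $4\rho\le C\tau+\|\mathbf g\|+\rho$. Hence

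$$
\rho^2\le\tfrac19\left(C\tau+\|\mathbf g\|\right)^2\le\tfrac14\left(C^2\tau^2+\|\mathbf g\|^2\right). \tag{7}
$$

By the mean value theorem, $f(\mathbf w^k)-f(\mathbf w^m)=\nabla f(\mathbf z)^\top(\mathbf w^k-\mathbf w^m)$ for some $\mathbf z$ on the segment from $\mathbf w^k$ to $\mathbf w^m$. By (2), $\nabla f(\mathbf z)=\mathbf g+\mathbf v$ with $\|\mathbf v\|\le HMr\le\rho$. Together with (6), this yields

$$
\begin{aligned}
\frac{f(\mathbf w^k)-f(\mathbf w^m)}{\tau}
&=(\mathbf g+\mathbf v)^\top(\mathbf g+\mathbf u)\\
&=\tfrac12\left(\|\mathbf g\|^2+\|\mathbf g+\mathbf u+\mathbf v\|^2-\|\mathbf u\|^2-\|\mathbf v\|^2\right)
\ \ge\ \tfrac12\|\mathbf g\|^2-\rho^2 .
\end{aligned}
$$

Substituting (7) proves (4). □

### 3.1 Convergence of BIG with diminishing stepsize

Palagi and Seccia (2021, Proposition 4) assume $\sum_k\alpha^k=\infty$ and $\sum_k(\alpha^k)^2<\infty$. Square-summable stepsizes are cube-summable, so the next statement contains their theorem.

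**Proposition 2** (Diminishing stepsize) *Let $\{\mathbf w^k\}$ be generated by Algorithm 1. Assume (2), (3) and*

$$
\sum_{k=0}^\infty\alpha^k=\infty,\qquad\sum_{k=0}^\infty(\alpha^k)^3<\infty.
$$

*Then either $f(\mathbf w^k)\to-\infty$, or $f(\mathbf w^k)$ has a finite limit and $\nabla f(\mathbf w^k)\to\mathbf 0$. Moreover, $\nabla f$ vanishes at every accumulation point of $\{\mathbf w^k\}$.*

**Proof** Since $\alpha^k\to0$, inequality (4) applies with $m=k+1$ for all large $k$. It shows that

$$
f(\mathbf w^k)+\frac{C^2}4\sum_{i=k}^\infty(\alpha^i)^3
$$

is eventually nonincreasing. The sum tends to zero, so $f(\mathbf w^k)$ tends to $-\infty$ or to a finite limit.

Suppose the limit is finite, and fix $t\in(0,T)$. Since $\sum_i\alpha^i=\infty$, for each $k$ there is a first index $m(k)>k$ with $\tau_k:=\sum_{i=k}^{m(k)-1}\alpha^i\ge t$. Then $t\le\tau_k<t+\alpha^{m(k)-1}$, so $\tau_k\to t$. For large $k$, inequality (4) therefore gives

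$$
\|\nabla f(\mathbf w^k)\|^2\le\frac{4\left(f(\mathbf w^k)-f(\mathbf w^{m(k)})\right)}{\tau_k}+C^2\tau_k^2 .
$$

The two function values have the same finite limit, so $\limsup_k\|\nabla f(\mathbf w^k)\|\le Ct$. Letting $t\downarrow0$ proves $\nabla f(\mathbf w^k)\to\mathbf 0$.

Finally, if $\bar{\mathbf w}$ is an accumulation point, continuity of $f$ excludes $f(\mathbf w^k)\to-\infty$. Continuity of $\nabla f$ then gives $\nabla f(\bar{\mathbf w})=\mathbf 0$. □

### 3.2 Convergence of BIG with bounded away from zero stepsize

The second convergence result of Palagi and Seccia (2021, Proposition 6), which they deduce from a theorem of Solodov (1998), also follows from (4). Their restriction of the stepsizes to a prescribed interval is not needed.

**Proposition 3** (Bounded away from zero stepsize) *Let $\{\mathbf w^k\}$ be a bounded sequence generated by Algorithm 1 with $\alpha^k\to\bar\alpha>0$. Assume (2), and that $\|\nabla f_h(\mathbf w^k)\|\le\bar B$ for some $\bar B>0$ and all $h,k$. Then some accumulation point $\bar{\mathbf w}$ satisfies*

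$$
\|\nabla f(\bar{\mathbf w})\|\le HK\bar B\,\bar\alpha. \tag{8}
$$

*If $f(\mathbf w^k)$ converges, then (8) holds at every accumulation point.*

**Proof** Proposition 1 applies with $a=\bar B$ and $b=0$, so that $C=K\bar B$ and $T=1/K$. If $\bar\alpha\ge T$, then $\|\nabla f(\mathbf w^k)\|\le H\bar B\le HK\bar B\bar\alpha$ for all $k$, and both claims follow.

If $\bar\alpha<T$, put $\delta_k=f(\mathbf w^k)-f(\mathbf w^{k+1})$. For large $k$, inequality (4) gives

$$
\|\nabla f(\mathbf w^k)\|^2\le\frac{4\delta_k}{\alpha^k}+C^2(\alpha^k)^2 .
$$

As $f(\mathbf w^k)$ is bounded, $\liminf_k\delta_k\le0$, and so $\liminf_k\|\nabla f(\mathbf w^k)\|\le C\bar\alpha$. A convergent subsequence of iterates realizing this lower limit gives (8). If $f(\mathbf w^k)$ converges, then $\delta_k\to0$, and the same bound holds for the upper limit. □

## 4 Discussion on the proof

The proof of the main theorem consists of Propositions 1 and 2. Beyond elementary algebra and limits, it uses only the triangle inequality, the mean value theorem and the convergence of monotone sequences.

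In terms of Sect. 2, the recursion of stage 1 is replaced by the single inequality (5). Stage 2 is the case $m=k+1$ of (4). Stages 3 and 4 are replaced by a second use of (4), which bounds the gradient at every sufficiently late iterate. Thus the weighted gradient series and the passage from a lower limit to a limit both disappear. The arguments of Orabona (2020) and Li and Milzarek (2022) retain both, and applying them to BIG would still require stages 1 and 2.

The window argument of Qiu et al. (2024) must also handle noise and momentum. It first proves that the errors accumulated over a fixed sequence of windows are square-summable. It then obtains convergence at the window endpoints, and finally transfers the conclusions on gradients and function values to the iterates in between. Here there is no error sequence to control, because the directions evaluated at $\mathbf w^k$ add up exactly to the gradient. There is also nothing to transfer, because (4) holds for every starting index and every $\tau\le T$.

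The proofs never use the order of the $N$ updates within an outer iteration, so this order may change arbitrarily with $k$. For $L=1$ they cover the incremental gradient method and every realization of random reshuffling. They do use the finite-sum structure, and we make no claim about the more general directions and stochastic errors treated by Bertsekas and Tsitsiklis (2000).

## 5 Conclusion

Both convergence results for BIG follow from inequality (4). Stating the descent estimate for a window instead of a single iteration adds no work, and removes the need for a separate theory of gradient methods with errors.
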